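# A Short Proof of Batch Saturation for SGD on Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a wide neural network, the iteration complexity of minibatch SGD is inversely proportional to the batch size up to a critical value, and nearly constant beyond it. We give a short proof of this theorem. The key observation is that the distance to the solution set plus the distance to one fixed solution does not increase in mean square. This fact keeps the iterates near initialization and replaces the general local convergence theory behind the original argument. It also permits a smaller radius and, for layers of comparable size, a much smaller width.

## 1 Introduction

Larger batches speed up the stochastic gradient method (SGD) only up to a point. Ma et al. (2018) proved this for interpolating linear least squares, and Liu et al. (2023b) extended the upper bound to wide neural networks. The purpose of this paper is to simplify the proof of the latter result, which informally reads as follows.

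**Theorem 1.1 (Informal).** *Let $f(w,x)$ be a sufficiently wide feedforward network with a linear output layer, and let $K$ be its Neural Tangent Kernel at a random initialization $w_0$. With high probability, SGD with batch size $b$ reduces the squared distance to the solution set by a factor $\varepsilon$ within*

$$O\left(\frac{\max_i\|\nabla f(w_0,x_i)\|^2/b+\|K\|_{\rm op}}{\lambda_{\min}(K)}\cdot\log\frac1\varepsilon\right)\quad\text{iterations}.$$

The formal version is Theorem 4.2. Since the network is nearly linear only on a ball around $w_0$, the main difficulty is to keep the iterates in that ball while taking large steps. We do so with the potential

$$\Phi(w)=\operatorname{dist}(w,S)+\|w-w^\star\|,$$

where $S$ is the solution set and $w^\star$ is a solution nearest to $w_0$. Nonlinearity may increase the second term, but in root mean square the first term decreases by at least as much. Both estimates are instances of one inequality.

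Let us compare this with earlier arguments. Liu et al. (2023b) bound the second moment of the gradient estimator through a matrix moment condition, a Taylor expansion and quadratic growth. They then invoke the convergence theory of Liu et al. (2023a), which is the closest work to ours. That theory verifies two "aiming" conditions and controls the error accumulated along the trajectory by a stopping time argument. We borrow from it the contraction of $\operatorname{dist}^2(w_t,S)$ and the idea of also testing a step against a fixed solution. What is new here is that the error cancels within each step, so nothing has to be summed, and the escape probability follows from Markov's inequality.

Supermartingale potentials were used to localize SGD by Oymak & Soltanolkotabi (2019). Their potential combines the residual with the average distance to many reference points, and their stepsize is smaller by a condition number.

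The remaining ingredients are standard, and we include short proofs with attribution. For hidden layers of comparable width, the whole argument rests only on Gaussian tail bounds. To make the constants independent of the ratio between widths, we use the published Hessian estimate that Liu et al. (2023b) also take as given.

## 2 Main assumption and notation

We consider the nonlinear least squares problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\tfrac12\|F(w)\|^2,\qquad F(w)=\tfrac1{\sqrt n}\big(f_i(w)-y_i\big)_{i=1}^n,$$

where each $f_i$ is continuously differentiable. Minibatch SGD is the iteration

$$w_{t+1}=w_t-\eta\, g(w_t),\qquad g(w)=\frac1b\sum_{j=1}^b\big(f_{i_j}(w)-y_{i_j}\big)\nabla f_{i_j}(w).$$

The indices $i_1,\dots,i_b$ are drawn uniformly and afresh at each step, either with or without replacement. Writing $J=\nabla F$ for the Jacobian, we have $\mathbb E\,g(w)=J(w)^\top F(w)$.

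Let $B_r$ be the closed ball of radius $r$ around $w_0$. Put $S=F^{-1}(0)$ and $D(w)=\operatorname{dist}(w,S)$, and define

$$K=J(w_0)J(w_0)^\top,\qquad \lambda_0=\lambda_{\min}(K),\qquad \mu=\sqrt{\lambda_0/2},\qquad \gamma=\max_i\|\nabla f_i(w_0)\|^2.$$

Note that $\lambda_0\le\|K\|_{\rm op}\le\operatorname{tr}K\le\gamma$.

**Assumption 1.** We have $\lambda_0>0$, and the parameters $r>0$ and $\delta_1\in(0,1)$ satisfy the following.

1. **(Radius)** $\|F(w_0)\|\le\frac13\sqrt{\delta_1}\,\mu r$.
2. **(Drift)** $\|\nabla f_i(w)-\nabla f_i(w_0)\|\le\mu/8$ for all $i$ and all $w\in B_{3r}$.

Section 4 verifies this assumption for wide networks. Since the Frobenius norm dominates the operator norm, the drift condition gives

$$\|J(w)-J(w_0)\|_{\rm op}\le\mu/8\qquad\forall w\in B_{3r}.\tag{2.1}$$

## 3 Convergence and the critical batch size for SGD

Assumption 1 is in force throughout this section. The batch size enters only through the following familiar computation; compare Ma et al. (2018) and Liu et al. (2023b).

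**Lemma 3.1 (Second moment).** *Every $w\in B_r$ satisfies*

$$\mathbb E\|g(w)\|^2\le 2\big(\gamma/b+\|K\|_{\rm op}\big)\|F(w)\|^2.$$

*Proof.* The vectors $X_i=(f_i(w)-y_i)\nabla f_i(w)$ have mean $\bar X=J(w)^\top F(w)$. Two different draws from the centered family $X_i-\bar X$ have expected inner product $0$ with replacement, and $-\frac1{n(n-1)}\sum_i\|X_i-\bar X\|^2\le0$ without. Hence

$$\mathbb E\|g(w)\|^2\le\frac1{bn}\sum_i\|X_i\|^2+\|\bar X\|^2\le\Big(\frac1b\max_i\|\nabla f_i(w)\|^2+\|J(w)\|_{\rm op}^2\Big)\|F(w)\|^2.$$

The drift condition and (2.1) give $\|\nabla f_i(w)\|\le\frac98\sqrt\gamma$ and $\|J(w)\|_{\rm op}\le\frac98\|K\|_{\rm op}^{1/2}$, which completes the proof. □

The next lemma is the classical error bound for a map with surjective derivative. The proof is the usual Ekeland-type argument; see Ioffe (2000).

**Lemma 3.2 (Existence and quadratic growth).** *The set $S$ is nonempty, and $\mu D(w)\le\|F(w)\|$ for all $w\in B_r$. In particular, $D(w_0)\le\sqrt{\delta_1}\,r/3$.*

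*Proof.* Fix $w\in B_r$ and suppose first that $\|F(w)\|\le2\mu r$. Let $v$ minimize the continuous coercive function $\|F(\cdot)\|+\mu\|\cdot-w\|$ over $\mathbb R^d$. Comparison with $w$ gives $\mu\|v-w\|\le\|F(w)\|$, so $v\in B_{3r}$.

If $F(v)\ne0$, then $\|F(\cdot)\|$ has gradient $J(v)^\top F(v)/\|F(v)\|$ at $v$. By (2.1), its norm is at least $\sqrt{\lambda_0}-\mu/8>\mu$, so a short step against it contradicts minimality. Thus $v\in S$ and the bound holds at $w$.

This case includes $w=w_0$. Consequently $D\le2r$ on $B_r$, which settles the case $\|F(w)\|>2\mu r$. □

We now come to the main argument.

**Theorem 3.3 (Batch size and iteration complexity).** *Run SGD with stepsize $\eta=1/\beta$, where $\beta\ge4(\gamma/b+\|K\|_{\rm op})$. Fix $\varepsilon>0$, $\delta_2\in(0,1)$ and a nonnegative integer*

$$t\ge\frac{2\beta}{\lambda_0}\log\Big(\frac1{\varepsilon\delta_2}\Big).$$

*Then with probability at least $1-\delta_1-\delta_2$, all iterates lie in $B_r$ and $D(w_t)^2\le\varepsilon D(w_0)^2$.*

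*Proof.* We may assume $D(w_0)>0$, since otherwise the iterates never move. Let $w^\star$ be a point of $S$ nearest to $w_0$, and set $\Phi(w)=D(w)+\|w-w^\star\|$.

Fix $w$ with $\Phi(w)<2r/3$, and let $\bar w$ be a point of $S$ nearest to $w$. The points $w$, $\bar w$ and $w^\star$ are all within $\Phi(w)+D(w_0)<r$ of $w_0$. For $v\in\{\bar w,w^\star\}$, integrating $J$ from $v$ to $w$ and using (2.1) therefore gives

$$\|F(w)-J(w)(w-v)\|\le\tfrac\mu4\|w-v\|.$$

Put $w^+=w-\eta g(w)$ and $a=\frac12\eta\mu\|F(w)\|$. Applying Lemma 3.1 and then Lemma 3.2, we obtain

$$\begin{aligned}
\mathbb E\|w^+-v\|^2&=\|w-v\|^2-2\eta\langle F(w),J(w)(w-v)\rangle+\eta^2\,\mathbb E\|g(w)\|^2\\
&\le\|w-v\|^2+a\|w-v\|-\tfrac32\eta\|F(w)\|^2\\
&\le\|w-v\|^2+a\|w-v\|-3aD(w).
\end{aligned}$$

The two choices of $v$ yield

$$\mathbb E\,D(w^+)^2\le D(w)^2-2aD(w)\le\big(D(w)-a\big)^2,\tag{3.1}$$

$$\mathbb E\|w^+-w^\star\|^2\le\big(\|w-w^\star\|+a\big)^2.\tag{3.2}$$

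Here $a\le D(w)$, because the middle term of (3.1) is nonnegative and $a=0$ when $D(w)=0$. Take square roots in (3.1) and (3.2) and add. The terms $\pm a$ cancel, and the triangle inequality in $L^2$ gives

$$\mathbb E\,\Phi(w^+)^2\le\Phi(w)^2.\tag{3.3}$$

Let $\tau$ be the first index $k$ with $\Phi(w_k)\ge2r/3$. By (3.3), for every $k$,

$$(2r/3)^2\,\mathbb P(\tau\le k)\le\mathbb E\,\Phi(w_{k\wedge\tau})^2\le\Phi(w_0)^2=4D(w_0)^2\le\delta_1(2r/3)^2.$$

Thus with probability at least $1-\delta_1$ we have $\tau=\infty$, in which case all iterates lie in $B_r$.

Finally, Lemma 3.2 gives $2a\ge\eta\mu^2D(w)$. Iterating the first inequality in (3.1), we conclude

$$\mathbb E\big[D(w_t)^2\,1_{\tau>t}\big]\le(1-\eta\mu^2)^tD(w_0)^2\le\varepsilon\delta_2D(w_0)^2.$$

Markov's inequality and a union bound complete the proof. □

With the smallest admissible $\beta$, the bound scales as $1/b$ up to the **critical batch size** $b^*=\gamma/\|K\|_{\rm op}$. Larger batches improve it by at most a further factor of two. The loss converges at the same rate: on the event $\tau=\infty$, integrating $J$ from $w_t$ to its nearest solution gives $\mathcal L(w_t)\le\|K\|_{\rm op}D(w_t)^2$.

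## 4 Consequences for wide neural networks

Consider a network with $l\ge2$ layers and weights $w=(W^{(1)},\dots,W^{(l)})$, where $W^{(k)}\in\mathbb R^{m_k\times m_{k-1}}$ and $m_l=1$. Writing $A_k=W^{(k)}/\sqrt{m_{k-1}}$, it is defined by

$$h_0=x,\qquad z_k=A_kh_{k-1},\qquad h_k=\sigma(z_k)\quad(k<l),\qquad f(w,x)=z_l.$$

The activation is twice differentiable, with $|\sigma'|\le L_\sigma$ and $|\sigma''|\le\beta_\sigma$. We take $f_i(w)=f(w,x_i)$ with $\|x_i\|\le C$, and initialize $w_0\sim N(0,I)$. Let $m\ge2$ be the smallest hidden width and $\kappa m$ the largest. Let $p$ be the probability that the event $\{\lambda_0>0,\ \|F(w_0)\|^2\le C\}$ fails.

Implicit constants may depend on $l$, $C$ and $\sigma$, and a tilde hides powers of $\log m$. In Lemma 4.1 and case (a) of Theorem 4.2, the constants may also depend on $\kappa$.

We use two standard consequences of Gaussian concentration (Davidson & Szarek, 2001). If $G$ is an $N\times N'$ standard Gaussian matrix, $Y$ is a fixed matrix and $s\ge0$, then each of the bounds

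$$\|G\|_{\rm op}\le\sqrt N+\sqrt{N'}+s,\qquad\|GY\|_F\le(\sqrt N+s)\|Y\|_F\tag{4.1}$$

fails with probability at most $e^{-s^2/2}$.

Assumption 1 involves only first derivatives, so one forward and one backward induction suffice to check it. Such inductions appear in Lee et al. (2019), and the role of the $\infty$-norm was identified by Liu et al. (2020). Related bounds on large balls are due to Banerjee et al. (2022).

**Lemma 4.1 (Gradient drift).** *Set $\Lambda=\log(nm)$. With probability at least $1-e^{-ml/2}-m^{-\log m}$, we have $\gamma=O(1)$ and, for all $i$ and all $R\le\sqrt m$,*

$$\|\nabla f_i(w)-\nabla f_i(w_0)\|=O\big(R\Lambda/\sqrt m\big)\qquad\forall w\in B_R.$$

*On the same event, each $\nabla f_i$ is $O((1+R)\Lambda/\sqrt m)$-Lipschitz on $B_R$.*

*Proof.* With $\odot$ denoting the entrywise product, backpropagation reads

$$q_l=1,\qquad u_k=A_{k+1}^\top q_{k+1},\qquad q_k=\sigma'(z_k)\odot u_k,\qquad\nabla_{W^{(k)}}f=\frac{q_kh_{k-1}^\top}{\sqrt{m_{k-1}}}.\tag{4.2}$$

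Apply the first bound in (4.1) with $s=\sqrt{2ml}$. Except with probability $le^{-ml}\le e^{-ml/2}$, the initial weights satisfy

$$\|A_1\|_{\rm op}=O(\sqrt m),\qquad\|A_k\|_{\rm op}=O(1)\quad(2\le k\le l).\tag{4.3}$$

Condition on $A_1,\dots,A_{l-1}$ satisfying (4.3). Then $u_k$ is the image of the independent Gaussian vector $A_l^\top$ under a fixed matrix of norm $O(1)$. Its coordinates are therefore centered Gaussians of variance $O(1/m)$. There are at most $\kappa lnm$ coordinates over all layers and inputs. A union bound shows that, except with probability $e^{-\Lambda^2}\le m^{-\log m}$,

$$\|u_k(w_0)\|_\infty=O(\Lambda/\sqrt m)\qquad\text{for all $k<l$ and all inputs $x_i$}.\tag{4.4}$$

The rest of the proof is deterministic. Fix an input and a point $w\in B_R$. Put $\rho=\|w-w_0\|$, and let $\Delta$ denote the change in a quantity from $w_0$ to $w$. We have $\|\Delta A_1\|_{\rm op}\le\rho$ and $\|\Delta A_k\|_{\rm op}\le\rho/\sqrt m$ for $k\ge2$, so (4.3) also holds at $w$. Hence $\|h_k\|=O(\sqrt{m_k})$ and $\|q_k\|=O(1)$ at both points.

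In the forward direction, $\|\Delta z_1\|\le C\rho$, and inductively

$$\|\Delta z_k\|\le\|\Delta A_k\|_{\rm op}\|h_{k-1}(w)\|+L_\sigma\|A_k(w_0)\|_{\rm op}\|\Delta z_{k-1}\|=O(\rho).$$

In the backward direction, $\Delta q_l=0$ and

$$\|\Delta u_k\|=O\big(\rho/\sqrt m+\|\Delta q_{k+1}\|\big),\qquad\|\Delta q_k\|\le\beta_\sigma\|\Delta z_k\|\,\|u_k(w_0)\|_\infty+L_\sigma\|\Delta u_k\|.$$

By (4.4) and induction, both quantities are $O(\rho\Lambda/\sqrt m)$. Since $\Delta h_0=0$ and $\|\Delta h_k\|=O(\rho)$, the last formula in (4.2) gives $\gamma=O(1)$ and the drift bound.

We have also shown that $\|u_k\|_\infty=O((1+R)\Lambda/\sqrt m)$ throughout $B_R$. Repeating the two inductions with any point of $B_R$ in place of $w_0$ gives the Lipschitz bound. □

We can now state and prove the main result.

**Theorem 4.2 (Minibatch SGD on wide networks).** *Fix $r,\varepsilon>0$ and $\delta_1,\delta_2\in(0,1)$. With probability at least*

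$$1-p-\delta_1-\delta_2-2e^{-ml/2}-m^{-\Theta(\log m)},$$

*we have $\lambda_0>0$ and the following implication holds. Suppose that $r\ge\sqrt{18C/(\delta_1\lambda_0)}$ and that either*

- *(a) $m=\Omega\big(r^2\log^2(nm)/\lambda_0\big)$, with a constant depending on $\kappa$, or*
- *(b) $m=\tilde\Omega\big(nr^{6l+2}/\lambda_0^2\big)$, with no restriction on $\kappa$.*

*Then $S$ meets $B_r$, the bound $\mathcal L(w)\ge\frac{\lambda_0}4\operatorname{dist}^2(w,S)$ holds on $B_r$, and each $\nabla f_i$ is Lipschitz on $B_{2r}$. Moreover, for a given choice of*

$$\beta\ge\frac{4\max_i\|\nabla f(w_0,x_i)\|^2}{b}+4\|K\|_{\rm op}\qquad\text{and}\qquad t\ge\frac{2\beta}{\lambda_0}\log\Big(\frac1{\varepsilon\delta_2}\Big),$$

*SGD with stepsize $1/\beta$ satisfies $\operatorname{dist}^2(w_t,S)\le\varepsilon\operatorname{dist}^2(w_0,S)$.*

*Proof.* Outside an event of probability $p$, we have $\lambda_0>0$ and $\|F(w_0)\|^2\le C\le\delta_1\mu^2r^2/9$, which is the radius condition. It remains to check the drift and Lipschitz conditions. Lemma 3.2 and Theorem 3.3, applied conditionally on $w_0$, then give the other claims.

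*Case (a).* On the event of Lemma 4.1, $\lambda_0\le\gamma=O(1)$. A large enough constant in (a) therefore ensures $3r\le\sqrt m$ and makes the drift $O(r\Lambda/\sqrt m)$ on $B_{3r}$ at most $\mu/8$. The same lemma gives the Lipschitz property.

*Case (b).* We replace Lemma 4.1 by the Hessian estimate of Liu et al. (2020), in the form recorded by Liu et al. (2023a, Theorem 3.2). It states that for fixed $R\ge1$, except with probability $2e^{-ml/2}+m^{-\Theta(\log m)}$,

$$\|\nabla^2f_i(w)\|_{\rm op}=\tilde O\big(R^{3l}/\sqrt m\big)\qquad\text{for all $i$ and all }w\in B_R.\tag{4.5}$$

We again need an upper bound on $\lambda_0$. At initialization and input $x_1$, the matrix $Y_k=[\,h_k,\ \nabla_wh_k\,]/\sqrt{m_k}$ is independent of $W^{(k+1)}$. The chain rule and the second bound in (4.1), with $s=\log m$, give

$$\|Y_{k+1}\|_F\le|\sigma(0)|+L_\sigma(2+\log m)\|Y_k\|_F.$$

The same holds at the output layer with $\sigma$ replaced by the identity. Thus $\lambda_0\le\|\nabla f_1(w_0)\|^2=\tilde O(1)$, except with probability $m^{-\Theta(\log m)}$.

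It follows that $1/r=\tilde O(1)$. Now (4.5) with $R=\max\{1,3r\}$ gives the Lipschitz property and bounds the drift on $B_{3r}$ by $\tilde O(r^{3l+1}/\sqrt m)$. This is at most $\mu/8$ once $m=\tilde\Omega(r^{6l+2}/\lambda_0)$, which follows from (b) because $\lambda_0=\tilde O(1)$. □

Let us check that this contains the main theorem of Liu et al. (2023b), titled "Minibatch SGD for wide neural networks."

- Their width requirement is (b). Their radius requirement $r=\Omega(1/(\delta_1\sqrt{\lambda_0}))$ implies ours, since $\delta_1<1$.
- Their $\beta$ is $16\gamma/b+4\|K\|_{\rm op}$ plus a nonnegative width correction, so their stepsize is admissible here.
- Their iteration count is $\frac{8\beta}{\lambda_0}\log\frac1{\varepsilon\delta_2}$, four times ours, with the same success probability.
- Their Assumptions 1 and 2, with growth parameter $\lambda_0/2$, are our first three conclusions.

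When $\kappa$ is bounded, their hypotheses already imply (a), because $\lambda_0=O(1)$, $r=\Omega(1)$ and $\log^2(nm)=O(n\log^2m)$. The estimate (4.5) is then unnecessary. At the smallest permitted radii, (a) requires a width of order $\delta_1^{-1}\lambda_0^{-2}$ up to logarithms, compared with $n\,\delta_1^{-6l-2}\lambda_0^{-3l-3}$ in the original theorem. As in that theorem, positivity of $\lambda_0$ is accounted for separately through $p$.

## 5 Conclusion

The batch saturation bound for wide networks follows from expanding $\|w^+-v\|^2$ once and substituting two solutions $v$. The nearest solution gives the rate. Adding the estimate for a fixed solution shows that the iterates stay where the network is nearly linear. The argument requires only that the gradients move by a small multiple of $\sqrt{\lambda_0}$, regardless of the batch size or the largest eigenvalue of the kernel.
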